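# TRACK: Optimal $\sqrt n$ Speedup of the Downlink in Non-smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ convex Lipschitz functions on $\mathbb R^d$ when uplink communication is free and each server-to-worker link carries $d/\omega$ bits per round. Let $\kappa=LR/\varepsilon$, where $L$ is the Lipschitz constant, $R$ bounds the initial distance to a minimizer, and $\varepsilon$ is the accuracy. Sokolov and Richtárik (2024) proved a bound of $O(\omega\kappa^2)$ rounds for MARINA-P and asked for guarantees that improve with $n$.

We give a method that uses $\widetilde O(\kappa^2+\omega\kappa/\sqrt n+\omega\kappa^{2/3})$ rounds, with at most one subgradient per worker per round and no similarity assumption. A second method uses more subgradients and lowers the downlink cost to $\widetilde O(d\kappa/\sqrt n+d\sqrt\kappa)$ bits per worker. We also prove that, in high dimension, every protocol must send $\Omega(d\kappa/\sqrt n)$ bits per worker, and $\Omega(d\kappa)$ bits if all workers receive the same messages. Up to logarithms, this determines the round complexity for $n\le\kappa^{2/3}$ and the downlink complexity for $n\le\kappa$.

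## 1 Introduction

A server and $n$ workers want to solve
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},$$
where only worker $i$ can evaluate the convex, possibly non-smooth function $f_i$.

**The Downlink Bottleneck.** Before a worker can compute a useful subgradient, it must be told where to compute it. For a large model and a narrow link, sending one point takes many rounds.

**Compression without Savings.** Sokolov and Richtárik (2024) analyzed EF21-P and MARINA-P in this setting. In their bounds, shortening the messages by a factor $\omega$ multiplies the number of rounds by $\omega$, whatever the number of workers. Their experiments nevertheless favor sending different messages to different workers. We determine how much such messages can gain in the worst case.

### 1.1 Notation and Assumptions

Norms are Euclidean. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides powers of $\log(2n\bar\kappa)$, with $\bar\kappa$ defined below.

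**Assumption 1.** The function $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

**Assumption 2.** Each $f_i$ is convex.

**Assumption 3.** Each $f_i$ is $L_i$-Lipschitz, with $L_i>0$.

Put
$$\bar L=\frac1n\sum_iL_i,\qquad \tilde L=\Big(\frac1n\sum_iL_i^2\Big)^{1/2},\qquad \bar\kappa=\frac{\bar LR}{\varepsilon},\qquad\tilde\kappa=\frac{\tilde LR}\varepsilon .$$
Then $\tilde\kappa/\sqrt n\le\bar\kappa\le\tilde\kappa$. We assume $\bar\kappa\ge1$, since otherwise $x^0$ solves the problem. If all $L_i$ equal $L$, we write $\kappa$ for both ratios. An *$\varepsilon$-solution* is a random point $\hat x$, output by the server, with $\mathbb E f(\hat x)-f(x^*)\le\varepsilon$.

**Definition 1 (Protocol).** All parties know $x^0,R,\varepsilon,(L_i)$ and share randomness. A round has three steps:

1. The server sends each worker a bit string, possibly empty.
2. Each worker evaluates its function and a subgradient at one point of its choice.
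3. Each worker sends an arbitrary message to the server.

The protocol has *bandwidth* $B\in\{1,\dots,d\}$ if every string in step 1 has at most $B$ bits. We then set $\omega=d/B$. It is a *broadcast* protocol if all workers always receive the same string.

We count rounds and server-to-worker (s2w) bits. Rand$K$ compression corresponds to $B\approx K$, up to the word length.

### 1.2 Related Work

**Downlink Compression for Non-smooth Problems.** With Rand$K$, Theorem 2 and Corollary 2 of Sokolov and Richtárik (2024) give
$$T=O(\bar\kappa^2+\omega\bar\kappa\tilde\kappa)\tag{1}$$
rounds. Their guarantee concerns $\frac1n\sum_if_i(\bar w_i)$, which uses a different point for each worker. Safe-EF (Islamov et al., 2025) handles constraints and compression in both directions, and its complexity also contains the product $\omega\kappa^2$.

**Local Steps and Client Sampling.** Communication sliding (Lan et al., 2020; Scaman et al., 2018) uses $O(\kappa)$ dense exchanges and $O(\kappa^2)$ subgradients, hence about $\kappa^2+\omega\kappa$ rounds.

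Woodworth and Srebro (2016) show that $\widetilde O(n+\sqrt n\kappa)$ calls to exact proximal oracles of sampled components suffice. On average this is already $\widetilde O(d+d\kappa/\sqrt n)$ floats per worker. However, the calls are sequential and each needs a dense vector, so the method saves no rounds over sliding. Their matching lower bound counts oracle calls. It does not bound downlink bits, because a worker can make a call without receiving anything.

**Scaling with the Number of Workers.** For smooth non-convex problems, the downlink cost improves with $n$ under an additional structural condition (Gruntkowska et al., 2024; Begunov and Tyurin, 2026). Tyurin (2025) proves limits on such scaling in general. We need no condition beyond Assumptions 1–3.

**Ideas We Build On.**

- Philippenko and Dieuleveut (2021) and Hegazy et al. (2024) interpret downlink noise as randomized smoothing.
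- Our encoder is a form of channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). Its dyadic schedule comes from continual counting (Dwork et al., 2010; Chan et al., 2011).
- Controlling adaptivity through mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017).
- We use dual averaging (Nesterov, 2009), inexact oracles (Devolder et al., 2014), and the last-iterate argument of Shamir and Zhang (2013).
- The exponent $2/3$ is that of ball-oracle acceleration (Carmon et al., 2020).
- Our second method is a proximal method of multipliers (Rockafellar, 1976). Extrapolation of anchored proximal steps also underlies the higher-order methods of Jiang and Yoon (2026).
- Our lower bound reveals random matrices one query at a time, as in Braverman et al. (2020).

**Table 1.** Complexities for $L_i=L$ and large $d$, omitting logarithms and the word length.

| Method | Rounds | s2w bits per worker |
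|---|---|---|
| EF21-P, MARINA-P | $\omega\kappa^2$ | $d\kappa^2$ |
| Sliding | $\kappa^2+\omega\kappa$ | $d\kappa$ |
| **TRACK-A** | $\kappa^2+\omega(\kappa/\sqrt n+\kappa^{2/3})$ | $d(\kappa/\sqrt n+\kappa^{2/3})$ |
| **TRACK-M** | $\kappa^3+\kappa^4/n+\omega(\kappa/\sqrt n+\sqrt\kappa)$ | $d(\kappa/\sqrt n+\sqrt\kappa)$ |
| **Lower bound** ($n\ll\kappa^2$) | $\kappa^2+\omega\kappa/\sqrt n$ | $d\kappa/\sqrt n$ |
| **Lower bound, broadcast** | $\kappa^2+\omega\kappa$ | $d\kappa$ |

## 2 Contributions

- **A rate that improves with $n$.** Theorem 1 replaces the term $\omega\bar\kappa\tilde\kappa$ in (1) by $\omega(\tilde\kappa/\sqrt n+\bar\kappa^{2/3})$, up to logarithms. The bandwidth limit holds on every link in every round, and the output is a single point.
- **A smaller cost with many workers.** Theorem 2 lowers the exponent $2/3$ to $1/2$, at the price of more subgradient evaluations.
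- **A matching lower bound with free uplink.** Theorem 3 covers arbitrary randomized protocols and encodings. It makes no span or zero-respecting assumption.
- **A separation from broadcasting.** For $n\le\kappa$, individual messages save a factor $\widetilde\Theta(\sqrt n)$ in bits per worker over the best broadcast protocol.

## 3 TRACK-A

### 3.1 Three Building Blocks

We first rescale the problem. Let the weights $\pi_i$ be proportional to $\min\{L_i,\tilde L^2/\bar L\}$ and sum to one. Define
$$F_i(x)=\frac{f_i(x^0+Rx)}{\sqrt2\,n\pi_i\bar LR},\qquad F=\sum_i\pi_iF_i,\qquad \nu=\min\Big\{1,\frac{4\tilde L^2}{3n\bar L^2}\Big\}.$$
The function $F_i$ is $G_i$-Lipschitz with $G_i=L_i/(\sqrt2n\pi_i\bar L)$. Appendix A shows that
$$\sum_i\pi_iG_i^2\le1,\qquad\max_i\pi_i\le\nu.\tag{2}$$
In the algorithms and their analysis, the starting point is $0$ and $x^*$ denotes a minimizer of $F$ with $\|x^*\|\le1$. Set
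$$\alpha=c_0/\bar\kappa,\qquad\Lambda=\ln(en/\alpha).$$
We will find $x$ with $\mathbb EF(x)-F(x^*)=O(\alpha)$. For a small enough absolute constant $c_0\le1/4$, the point $x^0+Rx$ is then an $\varepsilon$-solution.

For $\lambda,\sigma>0$, define the Moreau envelope and its Gaussian average:
$$\phi_i(w)=\min_z\Big\{F_i(z)+\frac{\|z-w\|^2}{2\lambda}\Big\},\qquad\phi_i^\sigma(x)=\mathbb E\,\phi_i(x+\xi),\quad\xi\sim\mathcal N\Big(0,\frac{\sigma^2}dI\Big).$$

**1. Gaussian encoder.** To send $u\in\mathbb R^d$ with noise variance $\varsigma^2$, put
$$k=\lfloor\|u\|^2/\varsigma^2\rfloor+1,\qquad a=\frac{u}{\varsigma\sqrt k},\qquad\varrho(z)=e^{\langle a,z\rangle-\|a\|^2/2}.$$
The server sends $k$ and repeats the following $k$ times. It draws $Y\sim\mathcal N(a,I)$ and then $U$ uniformly from $(0,\varrho(Y))$. It scans a fresh shared sequence $Z_1,Z_2,\dots$ of standard Gaussian vectors and sends the first index $K$ with $\varrho(Z_K)>U$.

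The worker outputs $\varsigma/\sqrt k$ times the sum of the $k$ selected vectors. Different workers use independent randomness. Lemma 1 shows that the output has law exactly $\mathcal N(u,\varsigma^2I)$.

**2. Local solver.** The routine $\mathrm{Local}_i(w)$ approximates $\nabla\phi_i(w)$ in $M$ rounds. It starts from $\bar s_0=0$, computes
$$s_j\in\partial F_i(w-\lambda\bar s_{j-1}),\qquad\bar s_j=\frac{j-1}{j+1}\bar s_{j-1}+\frac2{j+1}s_j\qquad(j=1,\dots,M),$$
and returns $\bar s_M$.

**3. Dyadic tracking.** Let $m=2^J$ and $[t]_j=2^j\lfloor t/2^j\rfloor$. The next routine takes $m$ proximal gradient steps on
$$\Psi(x)=\sum_i\pi_i\phi_i^\sigma(x+c_i)+r(x).$$
Here worker $i$ knows the shift $c_i$, and the server knows the convex quadratic $r$, which may be zero.

> **Algorithm 1: $\mathrm{TRACK}(v,h,r,(c_i))$**
>
> Set $x_0=v$ and $\gamma=h/m$. Broadcast a rounding $\hat v$ with $\|\hat v-v\|\le\sigma$. Each worker keeps registers $0,\dots,J$.
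>
> For $t=0,\dots,m-1$:
> 1. For each $j\le J$ such that $2^j$ divides $t$, the server uses the encoder with $\varsigma^2=\sigma^2/(d(J+1))$. It sends $x_{[t]_j}-x_{[t]_{j+1}}$ if $j<J$, and $v-\hat v$ if $j=J$. Each worker overwrites register $j$ with its decoded vector.
> 2. Worker $i$ sets $w_{i,t}$ to $\hat v$ plus the sum of its registers, and returns $g_{i,t}=\mathrm{Local}_i(w_{i,t}+c_i)$.
> 3. The server sets $x_{t+1}=\operatorname{prox}_{\gamma r}\big(x_t-\gamma\sum_i\pi_ig_{i,t}\big)$.
>
> Return $x_m$.

The registers telescope, so $w_{i,t}$ equals $x_t$ plus Gaussian noise. Most of this noise is reused from earlier steps. Reuse keeps the messages short, but it makes $x_t$ depend on the noise.

This dependence is where $n$ enters. At the relevant precision, an iterate carries only $\widetilde O(d)$ bits of information about $nd$ Gaussian coordinates. Moving each worker's noise by about $\sigma/\sqrt n$ therefore makes it independent of the iterate. By smoothness, the resulting error is quadratic in this displacement (Lemma 3).

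### 3.2 The Method

> **Algorithm 2: TRACK-A**
>
> Set $\tau=\min\{\alpha^{2/3},\alpha/\sqrt\nu\}$, $\lambda=\alpha$, $\sigma^2=\tau^3/\Lambda^2$ and $M=\lceil\Lambda/\tau\rceil$. Let $m$ be the least power of two with $m\ge8\tau^2/\alpha^2$. Put $h_k=\tau^2(1-\tau)^{-k}$ and $x^0=z^0=0$.
>
> For $k=0,1,\dots$, while $h_k\le\tau^2/\alpha$:
> 1. $v^k=(1-\tau)x^k+\tau z^k$.
> 2. $x^{k+1}=\mathrm{TRACK}(v^k,h_k,0,0)$.
> 3. $z^{k+1}=z^k+(x^{k+1}-v^k)/\tau$.
>
> Output the last point $x^{k+1}$, in the original coordinates.

**Theorem 1.** Let Assumptions 1–3 hold and put $H_1=\tilde\kappa/\sqrt n+\bar\kappa^{2/3}$. For every bandwidth $B=d/\omega$, TRACK-A finds an $\varepsilon$-solution in $T$ rounds, where
$$\mathbb ET=O\big(\Lambda^2\bar\kappa^2+\Lambda^6\omega H_1\big).$$
If $d\ge\bar\kappa$, each worker receives $O(\Lambda^6dH_1)$ bits in expectation.

For equal Lipschitz constants, the error after $T$ expected rounds is, up to logarithms,
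$$LR\Big(\frac1{\sqrt T}+\frac{\omega}{\sqrt n\,T}+\Big(\frac\omega T\Big)^{3/2}\Big),$$
compared with $LR\sqrt{\omega/T}$ for MARINA-P. In particular, compression by any factor $\omega\le\min\{\sqrt n\kappa,\kappa^{4/3}\}$ costs only logarithmic factors in the number of rounds.

**Remark 1.** If all workers use the same encoder randomness, TRACK-A is a broadcast protocol. With $\nu=1$, Theorem 1 then holds with $H_1=\bar\kappa$. The proof of Lemma 3 covers this case.

## 4 TRACK-M

TRACK-A needs $\lambda=O(\alpha)$ because the Moreau envelope has bias of order $\lambda$. Local multipliers remove this bias. A larger $\lambda$ is then possible, and the workers tolerate more noise.

> **Algorithm 3: TRACK-M**
>
> Set $\tau=\min\{\sqrt\alpha,\alpha/\sqrt\nu\}$, $\beta=1-\tau$, $\lambda=\alpha/\tau$, $\sigma^2=\tau^3/\Lambda^2$, $M=\lceil\Lambda/\tau^3\rceil$ and $C=576$. Let $m$ be the least power of two with $m\ge8C/\lambda^2$. Put $\eta_k=\tau^2(1+\tau/8)^k$, $x^{-1}=x^0=0$ and $y_i^0=0$.
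>
> For $k=0,1,\dots$, while $\eta_k\le1/\lambda$:
> 1. Put $v^k=2x^k-x^{k-1}$, $r_k(x)=\|x-\beta x^k\|^2/(2\eta_k)$ and $c_i^k=\lambda\beta y_i^k$.
> 2. $x^{k+1}=\mathrm{TRACK}(v^k,C\eta_k,r_k,(c_i^k))$.
> 3. Broadcast a rounding $\hat x^{k+1}$ with $\|\hat x^{k+1}-x^{k+1}\|\le\lambda\sigma$.
> 4. Worker $i$ draws independent $\xi_1,\dots,\xi_m\sim\mathcal N(0,\sigma^2I/d)$ and sets $y_i^{k+1}=\frac1m\sum_l\mathrm{Local}_i(\hat x^{k+1}+c_i^k+\xi_l)$.
>
> Output the last point $x^{k+1}$, in the original coordinates.

**Theorem 2.** Let Assumptions 1–3 hold and put $H_2=\tilde\kappa/\sqrt n+\sqrt{\bar\kappa}$. For every bandwidth $B=d/\omega$, TRACK-M finds an $\varepsilon$-solution in $T$ rounds, where
$$\mathbb ET=O\big(\Lambda^2\bar\kappa^2H_2^2+\Lambda^7\omega H_2\big).$$
If $d\ge\bar\kappa$, each worker receives $O(\Lambda^7dH_2)$ bits in expectation.

The proof shows that $v^k$ predicts the solution of the $k$-th subproblem to within $O(\tau^{3/2})$ on average. This is the noise level up to a logarithm, so each of the $\widetilde O(1/\tau)$ subproblems costs $\widetilde O(d)$ bits on average.

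## 5 Lower Bounds

Call an instance *admissible* if it satisfies Assumptions 1–3 with $L_i=L$ for all $i$.

**Theorem 3.** There are an absolute constant $c>0$ and a polynomial $d_0$ with the following property. Let $n\ge2$, $T\ge1$ and $d\ge d_0(n,T,\kappa)$. Suppose a protocol finds an $\varepsilon$-solution of every admissible instance in at most $T$ expected rounds.

1. **(General protocols.)** If $\kappa\ge\sqrt n/c$, then on some admissible instance the expected number of s2w bits, averaged over the workers, is at least $c\,d\kappa/\sqrt n$.
2. **(Broadcast protocols.)** If $\kappa\ge1/c$ and the protocol is a broadcast protocol, then on some admissible instance it broadcasts at least $c\,d\kappa$ bits in expectation.

Some relation between $d$ and $T$ is necessary. With unlimited evaluations, the workers could describe their functions over the free uplink and receive nothing.

**Corollary 1.** Let $\kappa$ exceed a sufficiently large absolute constant, let $n\ge2$, and let $d$ exceed a suitable polynomial in $n,\kappa,\omega$. Consider the optimal worst-case expected number of rounds at bandwidth $d/\omega$.

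1. It is $\widetilde\Theta(\kappa^2+\omega\kappa/\sqrt n)$ if $n\le\kappa^{2/3}$. The same holds if $n\le\kappa$ and $\omega\ge\kappa^3$.
2. Among broadcast protocols, it is $\widetilde\Theta(\kappa^2+\omega\kappa)$.

Moreover, for $n\le\kappa$, the $\widetilde O(d\kappa/\sqrt n)$ bits per worker used by TRACK-M are optimal, up to logarithms, among all protocols covered by Theorem 3.

## 6 Conclusion and Future Directions

For $n\le\kappa$ and large $d$, the downlink cost of non-smooth convex federated optimization is $\widetilde\Theta(d\kappa/\sqrt n)$ bits per worker. The factor $1/\sqrt n$ requires individual messages.

Several questions are not settled here. We prove no lower bound matching the term $d\sqrt\kappa$ for $n>\kappa$, and TRACK-M uses more than the optimal $\kappa^2$ subgradients. Unlike MARINA-P, our methods rely on a specific encoder rather than an arbitrary unbiased compressor. They also require $R$, $\varepsilon$ and the $L_i$ in advance, and we give no Polyak-type variant.

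# APPENDIX

## A Basic Facts and Inequalities

**Proof of (2).** Let $\vartheta=\tilde L^2/\bar L$ and $Z=\sum_i\min\{L_i,\vartheta\}$. Since $\min\{L,\vartheta\}\ge L-L^2/(4\vartheta)$, we have $\frac34n\bar L\le Z\le n\bar L$. Hence $\pi_i\le\vartheta/Z\le4\tilde L^2/(3n\bar L^2)$. Also,
$$\sum_i\pi_iG_i^2=\frac Z{2n^2\bar L^2}\sum_i\max\{L_i,L_i^2/\vartheta\}\le\frac{n\bar L\cdot2n\bar L}{2n^2\bar L^2}=1 .$$

**Envelopes.** Both $\phi_i$ and $\phi_i^\sigma$ are convex, $G_i$-Lipschitz and $1/\lambda$-smooth. Moreover, $\nabla\phi_i(w)\in\partial F_i(w-\lambda\nabla\phi_i(w))$ and
$$F_i-\lambda G_i^2/2\le\phi_i^\sigma\le F_i+\sigma^2/(2\lambda).\tag{3}$$
Every convex $1/\lambda$-smooth function $\varphi$ satisfies
$$\varphi(a)\ge\varphi(b)+\langle\nabla\varphi(b),a-b\rangle+\tfrac\lambda2\|\nabla\varphi(a)-\nabla\varphi(b)\|^2.\tag{4}$$

**Decoupling.** For $\Gamma=\mathcal N(0,\varsigma^2I)$ and any probability measure $Q$, Talagrand (1996) proves $W_2^2(Q,\Gamma)\le2\varsigma^2\mathrm{KL}(Q\|\Gamma)$. Let $\xi\sim\Gamma$, and let $Y$ take values in a finite set $\mathcal Y$. Couple each conditional law of $\xi$ given $Y$ optimally with $\Gamma$. The average divergence is $I(\xi;Y)\le\ln|\mathcal Y|$. On an extended probability space we thus obtain $\xi'\sim\Gamma$, independent of $Y$, with
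$$\mathbb E\|\xi-\xi'\|^2\le2\varsigma^2\ln|\mathcal Y|.\tag{5}$$

**Coding.** A positive integer $K$ has a self-delimiting code of length at most $2\log_2K+1$. Round each coordinate of $v$ to the nearest multiple of $\varsigma/\sqrt d$. The error is at most $\varsigma$, and by concavity the result takes $O(d\ln(2+\|v\|/\varsigma))$ bits.

**Counting rounds.** A *transmission* is one use of the encoder for all workers, or one broadcast. Its *load* is the length of the longest of its $n$ strings. Strings are sent $B$ bits at a time, and the server waits for all workers to finish each computation. Therefore
$$T\le\#\{\text{subgradients per worker}\}+\#\{\text{transmissions}\}+\frac{\text{total load}}B.\tag{6}$$
No worker receives more bits than the total load.

## B Missing Proofs for TRACK-A

We first analyze the encoder and the local solver. We then prove a key bound for one step of TRACK and derive a descent lemma that also controls the load.

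**Lemma 1 (Encoder).** The workers' outputs are independent with law $\mathcal N(u,\varsigma^2I)$. The expected load is $O(\|u\|^2/\varsigma^2+\ln(2n))$.

*Proof.* Let $Z$ be standard Gaussian and $q(t)=\mathbb P(\varrho(Z)>t)$. Since $\varrho$ is the density of $\mathcal N(a,I)$ relative to $\mathcal N(0,I)$, the variable $U$ has density $q$ on $(0,\infty)$. The selected vector therefore has relative density
$$\int_{\{q>0\}} q(t)\,\frac{\mathbf 1\{\varrho(z)>t\}}{q(t)}\,dt=\varrho(z).$$
So it has law $\mathcal N(a,I)$, and the scaled sum of $k$ independent copies has law $\mathcal N(u,\varsigma^2I)$.

Given $U=t$, the index $K$ is geometric with mean $1/q(t)$. Since $\|a\|\le1$, we have $q(t)\le t^{-4}\mathbb E\varrho(Z)^4\le e^6t^{-4}$. Thus
$$\mathbb E\sqrt K\le\int_0^\infty\sqrt{q(t)}\,dt\le1+e^3<22.$$
Let $K_{il}$ be the $l$-th index of worker $i$. By Jensen's inequality,
$$\mathbb E\max_i\sum_{l\le k}\ln K_{il}\le2\ln\sum_i\mathbb E\prod_l\sqrt{K_{il}}\le2\ln n+2k\ln22.\qquad\blacksquare$$

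**Lemma 2 (Local solver).** The vector $g=\mathrm{Local}_i(w)$ satisfies $\|g\|\le G_i$ and $\|g-\nabla\phi_i(w)\|^2\le16G_i^2/M$. For all $a,b$,
$$\phi_i(a)-\phi_i(b)\le\langle g,a-b\rangle+\frac{\|a-w\|^2}\lambda+\frac{16\lambda G_i^2}M.\tag{7}$$

*Proof.* The first claim holds because $g$ is an average of subgradients. Put $z_j=w-\lambda\bar s_{j-1}$, $A_j=j(j+1)/2$ and
$$S_j(z)=\sum_{l\le j}l\Big(F_i(z_l)+\langle s_l,z-z_l\rangle+\frac{\|z-w\|^2}{2\lambda}\Big).$$
The point $z_j$ minimizes $S_{j-1}$. Hence $\nabla S_j(z_j)=j(s_j-\bar s_{j-1})$, and
$$\min S_j=S_j(z_j)-\frac{\lambda j^2}{2A_j}\|s_j-\bar s_{j-1}\|^2\ge\min S_{j-1}+j\phi_i(w)-4\lambda G_i^2.$$
So $\min S_M/A_M\ge\phi_i(w)-\chi$, where $\chi=8\lambda G_i^2/M$.

The function $S_M/A_M$ is the sum of $\|z-w\|^2/(2\lambda)$ and an affine minorant of $F_i$ with slope $g$. The envelope of this minorant is affine with slope $g$, lies below $\phi_i$, and equals $\min S_M/A_M$ at $w$. Therefore
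$$\phi_i(b)\ge\phi_i(w)+\langle g,b-w\rangle-\chi\qquad\text{for all }b.$$
Taking $b=w+\lambda(g-\nabla\phi_i(w))$ and using smoothness gives $\frac\lambda2\|g-\nabla\phi_i(w)\|^2\le\chi$. Smoothness and Young's inequality then give
$$\phi_i(a)\le\phi_i(w)+\langle g,a-w\rangle+\|a-w\|^2/\lambda+\chi.$$
The last two displays imply (7). $\blacksquare$

In the next two lemmas the inputs of TRACK are fixed and $\gamma\le\lambda/8$. Define
$$\delta_0=\frac{20\lambda}M+\frac{8\nu\sigma^2}\lambda\ln(1+2mM),\qquad\delta=(J+1)\delta_0.$$

**Lemma 3 (Key bound).** Let $u$ be a deterministic point or one of the iterates $x_0,\dots,x_m$. For $0\le t<m$,
$$2\gamma\,\mathbb E[\Psi(x_{t+1})-\Psi(u)]\le\mathbb E\Big[\|x_t-u\|^2-\|x_{t+1}-u\|^2-\tfrac12\|x_{t+1}-x_t\|^2\Big]+2\gamma\delta_0.$$

*Proof.* The transmission schedule is deterministic. By Lemma 1, conditionally on the past, the errors of each use of the encoder are independent centered Gaussians with a fixed variance. All encoder errors are therefore independent.

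The vector $\xi_i=w_{i,t}-x_t$ is a sum of $J+1$ of these errors. Hence $\xi=(\xi_1,\dots,\xi_n)$ has law $\mathcal N(0,\sigma^2I_{nd}/d)$.

Let $g=\sum_i\pi_ig_{i,t}$, so that $\|g\|\le1$. The proximal map is nonexpansive. Each iterate therefore lies within $m\lambda$ of the deterministic iterate obtained by setting all gradients to zero. A ball of that radius has a $(\lambda/M)$-net with at most $(1+2mM)^d$ points.

Let $Y=(x^\circ,u^\circ)$ consist of the net points nearest to $x_{t+1}$ and $u$, with $u^\circ=u$ if $u$ is deterministic. By (5) and (2), there is a copy $\xi'$ of $\xi$, independent of $Y$, with
$$\sum_i\pi_i\mathbb E\|\xi_i-\xi_i'\|^2\le4\nu\sigma^2\ln(1+2mM).\tag{8}$$
In the setting of Remark 1, apply (5) to the common noise vector instead. This gives (8) with $\nu=1$.

Now use (7) with
$$w=x_t+c_i+\xi_i,\qquad a=x_{t+1}+c_i+\xi_i',\qquad b=u+c_i+\xi_i'.$$
Independence gives $\mathbb E\phi_i(x^\circ+c_i+\xi_i')=\mathbb E\phi_i^\sigma(x^\circ+c_i)$, and likewise for $u^\circ$. Passing to the net points and back costs at most $4G_i\lambda/M$. Also, $\|a-w\|^2\le2\|x_{t+1}-x_t\|^2+2\|\xi_i-\xi_i'\|^2$. Averaging with weights $\pi_i$ and using (8), we get
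$$\mathbb E\sum_i\pi_i\big[\phi_i^\sigma(x_{t+1}+c_i)-\phi_i^\sigma(u+c_i)\big]\le\mathbb E\Big[\langle g,x_{t+1}-u\rangle+\frac2\lambda\|x_{t+1}-x_t\|^2\Big]+\delta_0.$$
The proximal step satisfies
$$2\gamma\big(\langle g,x_{t+1}-u\rangle+r(x_{t+1})-r(u)\big)\le\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|x_{t+1}-x_t\|^2.$$
Combine the two inequalities and use $4\gamma/\lambda\le1/2$. $\blacksquare$

**Lemma 4 (Descent lemma).** There is a number $V\ge0$, determined by the inputs of TRACK, such that every deterministic $u$ satisfies
$$2h\big(\mathbb E\Psi(x_m)-\Psi(u)\big)+\mathbb E\|x_m-u\|^2+V\le\|v-u\|^2+8h\delta.\tag{9}$$
TRACK makes at most $2m$ transmissions, with expected total load
$$O\Big(d\ln\Big(2+\frac{\|v\|}\sigma\Big)+d(J+1)+m\ln(2n)+\frac{d(J+1)^4V}{\sigma^2}\Big).\tag{10}$$

*Proof.* Let $\psi_t=\mathbb E\Psi(x_t)$. For $t<t'$, summing Lemma 3 with $u=x_t$ gives
$$0\le\mathbb E\|x_{t'}-x_t\|^2\le2\gamma\sum_{l=t+1}^{t'}(\psi_t-\psi_l+\delta_0).\tag{11}$$

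**1. The values almost decrease.** Fix $t'$, and let $S_k$ be the average of $\psi_{t'-k+1},\dots,\psi_{t'}$. By (11), $S_k\le\psi_{t'-k}+\delta_0$, and hence $S_k\le S_{k+1}+\delta_0/(k+1)$. It follows that $\psi_{t'}=S_1\le\psi_{t'-k}+\delta_0\sum_{l\le k}1/l$. Therefore
$$\psi_{t'}\le\psi_t+\delta\qquad(t\le t').\tag{12}$$

**2. Descent.** Define
$$V=2\gamma\sum_{t=1}^m(\psi_t-\psi_m+\delta)+\tfrac12\mathbb E\|x_1-x_0\|^2+4h\delta.$$
Every summand is nonnegative by (12). Summing Lemma 3 over all $t$, and keeping only the first of the terms $\frac12\|x_{t+1}-x_t\|^2$, gives (9).

**3. Load.** Let $b=2^j<m$. By (11) and (12), $\mathbb E\|x_{t+b}-x_t\|^2\le2\gamma b(\psi_t-\psi_{t+b}+2\delta)$. Thus
$$\sum_{t=b,2b,\dots,m-b}\mathbb E\|x_{t+b}-x_t\|^2\le2\gamma b(\psi_b-\psi_m)+4h\delta\le V,\tag{13}$$
where the last step uses $\psi_b\le\psi_t+\delta$ for $1\le t\le b$.

For the initial block, write $x_b-x_0=(x_1-x_0)+\sum_{l<j}(x_{2^{l+1}}-x_{2^l})$. By (13) and the Cauchy–Schwarz inequality, $\mathbb E\|x_b-x_0\|^2\le(j+1)(j+2)V$.

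Each nonzero vector sent at level $j<J$ is one of these block increments, and no block is sent twice. The vector at level $J$ has norm at most $\sigma$. The expected sum of squared norms of all encoded vectors is therefore $O((J+1)^3V+\sigma^2)$. The encoder is used $2m-1$ times. Lemma 1 and the cost of broadcasting $\hat v$ give (10). $\blacksquare$

Both methods apply Lemma 4 conditionally on the past. We write $V_k$ for the value of $V$ in call $k$, and $N$ for the number of calls. In both methods, $\alpha\le\tau\le1/2$ and $N=O(\Lambda/\tau)$. The quantities $J+1$, $\ln(1+2mM)$ and $\ln(1/(\lambda\sigma))$ are all $O(\Lambda)$. In particular,
$$\delta=O\big(\Lambda\lambda/M+\nu\tau^3/\lambda\big).\tag{14}$$

### B.1 Proof of Theorem 1

The parameters give $h_k/m\le\lambda/8$ and $h_{N-1}\ge\tau^2/(2\alpha)$. Since $\nu\tau^2\le\alpha^2$, (14) gives $\delta=O(\tau\alpha)$. Let $\Phi=\sum_i\pi_i\phi_i^\sigma$. By (3) and $\tau^3\le\alpha^2$, we have $|\Phi-F|\le\alpha/2$.

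Put $\mathcal E_k=\mathbb E\Phi(x^k)-\Phi(x^*)\ge-\alpha$ and $Z_k=\mathbb E\|z^k-x^*\|^2$. Apply (9) with $u=(1-\tau)x^k+\tau x^*$. Then $v^k-u=\tau(z^k-x^*)$ and $x^{k+1}-u=\tau(z^{k+1}-x^*)$. Convexity and $(1-\tau)h_k=h_{k-1}$ give
$$2h_k\mathcal E_{k+1}+\tau^2Z_{k+1}+\mathbb EV_k\le2h_{k-1}\mathcal E_k+\tau^2Z_k+8h_k\delta.$$
We have $\mathcal E_0,Z_0\le1$, $h_{-1}\le\tau^2$ and $\sum_{k<N}h_k\le\tau/\alpha$. Telescoping yields, for every $k<N$,
$$2h_k\mathcal E_{k+1}+\tau^2Z_{k+1}+\sum_{l\le k}\mathbb EV_l\le O(\tau^2).$$
Taking $k=N-1$ shows that $\mathbb EF(x^N)-F(x^*)=O(\alpha)$.

Since $h_k\mathcal E_{k+1}\ge-\tau^2$, we also get $Z_k=O(1)$ and $\sum_k\mathbb EV_k=O(\tau^2)$. The identity $x^{k+1}=(1-\tau)x^k+\tau z^{k+1}$ shows that $v^k$ is a fixed convex combination of $z^0,\dots,z^k$. Hence $\mathbb E\|v^k\|=O(1)$. By (10) and Jensen's inequality, the expected total load is
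$$O\big(N(d+m)\Lambda+d\Lambda^4\tau^2/\sigma^2\big)=O\big(\Lambda^6d/\tau+\Lambda^2\tau/\alpha^2\big).$$

Each worker evaluates $NmM=O(\Lambda^2/\alpha^2)$ subgradients. Since $1/\tau=\Theta(H_1)$, the round bound follows from (6). If $d\ge\bar\kappa$, then $\tau/\alpha^2\le1/(\tau\alpha)=O(d/\tau)$, which gives the bit bound. $\blacksquare$

## C Missing Proofs for TRACK-M

Here $\tau\le\lambda\le1$, $\nu\le\lambda^2$, $\eta_k\lambda\le1$ and $C\eta_k/m\le\lambda/8$. By (14), $\eta_k\delta=O(\tau^3)$.

For $y=(y_1,\dots,y_n)$, write $\bar y=\sum_i\pi_iy_i$ and $\|y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$. For pairs, define
$$\|(x,y)\|_k^2=\|x\|^2+\eta_k\lambda\|y\|_\pi^2.$$
Inner products carry the same subscripts. Let $\mathcal J_k(x,y)=(p,q)$ be the unique solution of
$$p=x-\eta_k\bar q,\qquad q_i=\nabla\phi_i^\sigma(p+\lambda y_i).$$
Equivalently, $p$ minimizes $\sum_i\pi_i\phi_i^\sigma(\cdot+\lambda y_i)+\|\cdot-x\|^2/(2\eta_k)$.

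**Lemma 5 (Key bounds).**

1. For all $z,z'$, the vector $o=\mathcal J_k(z)-\mathcal J_k(z')$ satisfies $\langle o,z-z'-o\rangle_k\ge0$.
2. Let $q_i=\nabla\phi_i^\sigma(x+\lambda y_i)$ and $s_i\in\partial F_i(x)$. For every $u$,
$$F(x)-F(u)\le\langle\bar q,x-u\rangle+\lambda\langle y-q,q-s\rangle_\pi+\frac{\sigma^2}{4\lambda}.\tag{15}$$

*Proof.* **1.** Let $\Delta$ denote differences between the two inputs or the two outputs. The inner product equals
$$\eta_k\sum_i\pi_i\big(\langle\Delta q_i,\Delta p+\lambda\Delta y_i\rangle-\lambda\|\Delta q_i\|^2\big).$$
Each term is nonnegative, as is seen by adding (4) to the same inequality with $a$ and $b$ exchanged.

**2.** Let $\xi\sim\mathcal N(0,\sigma^2I/d)$, $g=\nabla\phi_i(x+\lambda y_i+\xi)$ and $Z=x+\lambda y_i+\xi-\lambda g$. Then $g\in\partial F_i(Z)$, $\mathbb Eg=q_i$ and $\mathbb EZ=x+\lambda(y_i-q_i)$. Two subgradient inequalities give
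$$F_i(u)\ge F_i(x)+\langle s_i,Z-x\rangle+\langle g,u-Z\rangle.$$
Moreover,
$$\mathbb E\langle g-q_i,Z-\mathbb EZ\rangle=\mathbb E\big[\langle g-q_i,\xi\rangle-\lambda\|g-q_i\|^2\big]\le\frac{\sigma^2}{4\lambda}.$$
Taking expectations and averaging over $i$ gives (15). $\blacksquare$

Let $z^k=(x^k,y^k)$, and let $\zeta^k=(p^k,q^k)=\mathcal J_k(\beta z^k)$ be the exact step. Define the residual, the error and the prediction error by
$$D^k=z^k-\zeta^k,\qquad e^k=z^{k+1}-\zeta^k,\qquad P_k=\|v^k-p^k\|.$$
Write $\Delta_k=\|D^k\|_k$ and $E_k=\|e^k\|_k$. Finally, let $\tilde q_i^k=\nabla\phi_i^\sigma(x^{k+1}+c_i^k)$.

**Lemma 6 (One iteration).** For every $k<N$,
$$\eta_k\big(F(p^k)-F(x^*)\big)\le\frac{(\Delta_k+\sqrt2\tau)^2}{4\tau}+\frac\tau4,\tag{16}$$
$$\tau\|\zeta^k\|_k\le\Delta_k+4\tau,\qquad\|\beta z^k-\zeta^k\|_k\le2\Delta_k+4\tau,\tag{17}$$
$$\mathbb EV_k\le\mathbb EP_k^2+O(\tau^3),\qquad\mathbb E\|y^{k+1}-\tilde q^k\|_\pi^2=O(\tau^3),\qquad\mathbb EE_k^2\le\tfrac2C\mathbb EP_k^2+O(\tau^3).\tag{18}$$

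*Proof.* Apply (15) with $x=p^k$, $y=\beta y^k$ and $u=x^*$. Put $z^\circ=(x^*,s)$, so that $\|z^\circ\|_k\le\sqrt2$. Let $X=\|\zeta^k-z^\circ\|_k$ and $A=\Delta_k+\sqrt2\tau$. We have $\beta z^k-\zeta^k=\beta D^k-\tau\zeta^k$ and $\eta_k\sigma^2/\lambda\le\tau^3/\lambda^2\le\tau$. Hence
$$0\le\eta_k\big(F(p^k)-F(x^*)\big)\le\langle\beta z^k-\zeta^k,\zeta^k-z^\circ\rangle_k+\frac\tau4\le AX-\tau X^2+\frac\tau4.$$
Maximizing over $X$ gives (16). Nonnegativity of the right side forces $\tau X\le A+\tau$, which gives (17).

The point $p^k$ minimizes the function $\Psi$ of call $k$. By (4),
$$\|(x^{k+1},\tilde q^k)-\zeta^k\|_k^2\le2\eta_k\big(\Psi(x^{k+1})-\Psi(p^k)\big).$$
Thus (9), with $u=p^k$ and $h=C\eta_k$, yields
$$C\,\mathbb E\|(x^{k+1},\tilde q^k)-\zeta^k\|_k^2+\mathbb EV_k\le\mathbb EP_k^2+O(\tau^3).$$

The difference $y_i^{k+1}-\tilde q_i^k$ has three parts. The rounding error has norm at most $\sigma$. The sampling error has second moment at most $\sigma^2/(\lambda^2m)\le\sigma^2$. The solver error has squared norm at most $16G_i^2/M$. So $\mathbb E\|y^{k+1}-\tilde q^k\|_\pi^2=O(\tau^3)$. The bound on $E_k$ now follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. $\blacksquare$

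**Lemma 7 (Descent lemma).** Let $W_k=\mathbb E[\Delta_k^2+12E_k^2]$. For $1\le k<N$,
$$W_k+\tfrac1{24}\mathbb EP_k^2\le(1-\tau/4)W_{k-1}+O(\tau^3).$$

*Proof.* Abbreviate $e=e^{k-1}$, $E=E_{k-1}$ and $\Delta=\Delta_{k-1}$.

We first absorb the change of stepsize into the input. Put $b=\big(\frac\tau8(\beta x^{k-1}-p^{k-1}),0\big)$. Its first component equals $(\eta_k-\eta_{k-1})\bar q^{k-1}$, so
$$\zeta^{k-1}=\mathcal J_k(\beta z^{k-1}+b).$$
By (17), $\|b\|_k\le\tau\Delta/4+\tau^2/2$.

Let $\tilde D=\beta D^{k-1}+\tau e+b$ and $S=\|D^k-\tilde D\|_k$. The inputs $\beta z^k$ and $\beta z^{k-1}+b$ differ by $e-\tilde D$, and the outputs differ by $e-D^k$. Lemma 5 gives $\langle e-D^k,D^k-\tilde D\rangle_k\ge0$. Therefore
$$\Delta_k^2+S^2-\|\tilde D\|_k^2=2\langle D^k,D^k-\tilde D\rangle_k\le2\|e\|_k^2+\tfrac12S^2.$$
Since $\|\cdot\|_k^2\le(1+\tau/8)\|\cdot\|_{k-1}^2$, we have $\|e\|_k^2\le2E^2$ and
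$$\|\tilde D\|_k\le(1-\tau/2)\Delta+\tfrac\tau2\big(2\sqrt2E+\tau\big).$$
By convexity of the square and $\tau\le1/2$, this gives $\|\tilde D\|_k^2\le(1-\tau/2)\Delta^2+4E^2+\tau^3$. Hence
$$\Delta_k^2+\tfrac12S^2\le(1-\tau/2)\Delta^2+8E^2+\tau^3.\tag{19}$$

The vector $v^k-p^k$ is the first component of
$$D^k-D^{k-1}+e=(D^k-\tilde D)-\tau D^{k-1}+(1+\tau)e+b.$$
So $P_k\le S+\frac54\tau\Delta+\frac32E+\frac12\tau^2$, and $P_k^2\le6(S^2+\tau^2\Delta^2+E^2+\tau^4)$. Substituting into (19),
$$\Delta_k^2+\tfrac1{12}P_k^2\le(1-\tau/4)\Delta^2+9E^2+2\tau^3.$$
By (18), $12\,\mathbb EE_k^2\le\frac1{24}\mathbb EP_k^2+O(\tau^3)$. Take expectations, add this inequality, and use $9\le12(1-\tau/4)$. $\blacksquare$

### C.1 Proof of Theorem 2

Since $z^0=0$ and $\|q^0\|_\pi\le1$, we have $P_0^2\le\Delta_0^2\le\eta_0^2+\eta_0\lambda\le2\tau^2$. Lemma 7 and (18) then give
$$W_k=O(\tau^2),\qquad\sum_{k<N}\mathbb EV_k=O(\tau^2+N\tau^3)=O(\Lambda\tau^2).$$

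**1. Accuracy.** Let $k=N-1$, so that $\eta_k\lambda\in[1/2,1]$ and $\eta_k\ge1/2$. By (16),
$$\mathbb EF(p^k)-F(x^*)=O(\tau\lambda)=O(\alpha).$$
To pass from $p^k$ to the output, apply (15) with $x=x^N$, $y=\beta y^k$ and $u=p^k$:
$$F(x^N)-F(p^k)\le\Big\|\sum_i\pi_i\tilde q_i^k\Big\|\,\|x^N-p^k\|+2\lambda\|\beta y^k-\tilde q^k\|_\pi+\frac{\sigma^2}{4\lambda}.$$
By (17) and (18), both $\|\beta z^k-\zeta^k\|_k$ and $\|(x^N,\tilde q^k)-\zeta^k\|_k$ have second moment $O(\tau^2)$. Since $\bar q^k=(\beta x^k-p^k)/\eta_k$, so do the three norms in the last display. Its expectation is therefore $O(\tau^2+\lambda\tau)=O(\alpha)$.

**2. Cost.** By (17), $\mathbb E\|x^k\|=O(1)$ for all $k\le N$, and hence $\mathbb E\|v^k\|=O(1)$. By (10) and the cost of the extra broadcasts, the expected total load is
$$O\big(N(d+m)\Lambda+d\Lambda^5\tau^2/\sigma^2\big)=O\big(\Lambda^7d/\tau+\Lambda^2\tau/\alpha^2\big).$$
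Each worker evaluates $2NmM=O(\Lambda^2/(\alpha\tau)^2)$ subgradients. Since $1/\tau=\Theta(H_2)$, the round bound follows from (6). The bit bound follows from $\tau/\alpha^2\le1/(\tau\alpha)$, as before. $\blacksquare$

## D Missing Proofs for the Lower Bounds

Notation in this section is local. We take $L=R=1$ and $x^0=0$, and work in $\mathbb R^D$ with $D=d+1$ and first basis vector $e_0$. For an integer $N\ge4$, define
$$\mu=\frac1{250N},\qquad\rho=\frac{1-\mu}n,\qquad\theta^2=\frac\rho{1-\rho}.$$
Then $1-2\mu\le(n-1)\theta^2\le1$ and $n\theta^2\le2$.

In the hard instance, the query of worker $i$ in round $t$ adds a direction $q_{ti}$, and the answer reveals a new direction $z_{ti}$. Lemma 8 shows that progress requires queries correlated with directions revealed to other workers. Lemma 9 shows that each unit of squared correlation costs $\Omega(d)$ bits.

**Lemma 8 (Geometry).** Let $q_{ti},z_{ti}\in\mathbb R^D$ be indexed by finitely many times $t$ and by $i\in[n]$. Assume:

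- (a) The vector $e_0$ and all the $z_{ti}$ are orthonormal. For each $i$, the family $(q_{ti})_t$ is orthonormal. Also, $q_{ti}\perp z_{sj}$ whenever $s\ge t$ or $j=i$.
- (b) The times split into at most $N$ consecutive intervals $I$, each with
$$\mathrm{mass}(I):=\theta^2\sum_{s,t\in I}\sum_{i,j}\langle q_{ti},z_{sj}\rangle^2\le\tfrac14.$$
- (c) $X$ is a unit vector with $\sum_t\big(\langle q_{ti},X\rangle^2+\langle z_{ti},X\rangle^2\big)\ge1-\mu$ for each $i$.

Put $r_{ti}=\langle z_{ti}+\theta q_{ti},X\rangle$ and $S=\theta\sum_i\big(\sum_tr_{ti}^2\big)^{1/2}$. Then
$$S\ge\frac1{124N}\qquad\text{and}\qquad S\ge\frac{|\langle e_0,X\rangle|}{23\sqrt N}.$$

*Proof.* Let $\zeta_{ti}=\langle z_{ti},X\rangle$ and $u_{ti}=-\theta\langle q_{ti},X\rangle$, so that $\zeta=u+r$. Put $X_0=X-\sum_{t,i}\zeta_{ti}z_{ti}$ and $a=\|X_0\|$. Then $a^2=1-\|\zeta\|^2\ge\langle e_0,X\rangle^2$.

A subscript $A$ restricts a vector to a set $A$ of times. Since $\sum_tu_{ti}^2\le\theta^2$ for each $i$, we have $|\langle u_A,r_A\rangle|\le S$ for every $A$.

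Summing (c) over $i$ gives $\|u\|^2\ge\theta^2(n-1-n\mu)\ge1-4\mu$. Expanding $\|\zeta\|^2=\|u+r\|^2$ then gives
$$a^2+\|r\|^2\le E:=4\mu+2S.$$

Fix an interval $I$, and let $A$ be the set of earlier times. Put
$$X_A=X_0+\sum_{s\in A}\sum_j\zeta_{sj}z_{sj},\qquad u'_{ti}=-\theta\langle q_{ti},X_A\rangle.$$
By (a), $u'_A=u_A$. By (a) and (b), $\|u_I-u'_I\|\le\frac12\|\zeta_I\|$.

Apply Bessel's inequality to $X_A$ and the orthonormal family $(q_{ti},z_{ti})_t$, and sum over $i$. This gives
$$\|u_A\|^2+\|u_I'\|^2\le\theta^2\big(na^2+(n-1)\|\zeta_A\|^2\big)\le2a^2+\|\zeta_A\|^2.$$
Hence $\|u'_I\|^2\le2a^2+2S+\|r\|^2\le3E$. It follows that $\|\zeta_I\|\le\frac12\|\zeta_I\|+\sqrt{3E}+\sqrt E$, so $\|\zeta_I\|^2\le30E$.

Summing over the intervals gives $1=a^2+\|\zeta\|^2\le31NE$. Thus $E\ge1/(31N)\ge8\mu$, and so $E\le4S$. This proves $S\ge1/(124N)$ and $S\ge a^2/4$. The geometric mean of these two bounds gives the second claim. $\blacksquare$

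**The instance.** Let $\mathbf P_1,\dots,\mathbf P_n$ be independent, uniformly random orthogonal projections of rank $\ell=\lfloor\rho D\rfloor$. With $\beta=\sqrt{\mu/2}$, set
$$f_i(x)=\|\mathbf P_i(\beta,x)\|.$$
These functions are convex and $1$-Lipschitz. We strengthen the oracle so that a query $X\in\mathbb R^D$ returns $\mathbf P_iX$. This determines a value and a subgradient.

**Revealing the projections.** Consider a protocol with $T'$ rounds and output $\hat x$. Add a round $T'+1$ in which every worker is given $(\beta,\hat x)$ for free and queries it. Throughout, $d$ is large compared with $nT'$.

Let $W_{ti}=\operatorname{span}\{q_{si},z_{si}:s<t\}$. Define $q_{ti}$ as the normalized component of worker $i$'s query orthogonal to $W_{ti}$. If that component is zero, choose a unit vector in $W_{ti}^\perp$ by a fixed rule. Define $\rho_{ti}$ and a unit vector $z_{ti}\perp q_{ti}$ by
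$$\mathbf P_iq_{ti}=\rho_{ti}q_{ti}+\sqrt{\rho_{ti}(1-\rho_{ti})}\,z_{ti}.$$
On the span of $q_{ti}$ and $z_{ti}$, the map $\mathbf P_i$ is the projection onto $\sqrt{\rho_{ti}}\,q_{ti}+\sqrt{1-\rho_{ti}}\,z_{ti}$. So $W_{ti}$ is invariant under $\mathbf P_i$, and the earlier answers determine $\mathbf P_i$ on it.

Conjugating $\mathbf P_i$ by an orthogonal map that fixes $W_{ti}$ pointwise does not change the history. By induction, given the history, the restrictions of the $\mathbf P_i$ to the spaces $W_{ti}^\perp$ are independent uniform projections of rank $\ell-t+1$. Consequently:

- $z_{ti}$ is conditionally uniform on the unit sphere of $(W_{ti}+\mathbb Rq_{ti})^\perp$, a space of dimension at least $D/2$.
- $\rho_{ti}$ has a Beta law with mean $\rho+O(T'/D)$ and variance $O(1/D)$.

For $j\ne i$, the statement about $z_{tj}$ remains true if we also condition on all of $\mathbf P_i$.

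**Lemma 9 (Information).** Let $|b_i|$ be the number of bits received by worker $i$. Then
$$\mathbb E\sum_{s,t\le T'}\sum_{j\ne i}\langle q_{ti},z_{sj}\rangle^2\le\frac{12}D\big(\mathbb E|b_i|+nT'^2\big).$$

*Proof.* Condition on $\mathbf P_i$ and on the randomness of the protocol. Each sequence $b$ of $T'$ bit strings determines the directions $q_{1i},\dots,q_{T'i}$ that worker $i$ would use on receiving $b$. Let $\Pi_b$ be the projection onto their span. Put
$$Y(b)=\sum_{s\le T'}\sum_{j\ne i}\|\Pi_bz_{sj}\|^2,$$
where the $z_{sj}$ come from the actual run. We must bound $\mathbb EY(b_i)$.

Let $z$ be uniform on the unit sphere of a subspace of dimension at least $D/2$, and let $g$ be a standard Gaussian vector in that subspace. Jensen's inequality over the radius of $g$ gives
$$\mathbb E\,e^{D\|\Pi_bz\|^2/8}\le\mathbb E\,e^{\|\Pi_bg\|^2/4}\le2^{T'/2}.$$
Applying this successively to the $z_{sj}$ gives $\mathbb Ee^{DY(b)/8}\le2^{nT'^2/2}$ for every fixed $b$. Since $\sum_b4^{-|b|}=2^{T'}$,
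$$\mathbb E\big[4^{-|b_i|}e^{DY(b_i)/8}\big]\le\sum_b4^{-|b|}\,\mathbb Ee^{DY(b)/8}\le2^{T'+nT'^2/2}.$$
Take logarithms and apply Jensen's inequality. $\blacksquare$

### D.1 Proof of Theorem 3

**1. General protocols.** Let $N=\lfloor\kappa/(5000\sqrt n)\rfloor$, which is at least $4$ if $c$ is small. Suppose that on every admissible instance the expected total downlink is at most $c_1nNd$, where $c_1=10^{-5}$. We derive a contradiction.

Stop the protocol after $T'=\lceil10T\rceil$ rounds, or before its total downlink exceeds $10c_1nNd$. A stopped run outputs $0$. Pad every run to $T'$ rounds with empty messages. We exclude five events, each of probability at most $1/10$ when $d$ exceeds a suitable polynomial in $n,T,N$.

*(i) The instance is inadmissible or $\min f\ne0$.* The common kernel of the $\mathbf P_i$ has dimension at least $\mu D$ and a rotation-invariant law. Let $\Pi$ be the projection onto it. By Chebyshev's inequality, $\|\Pi e_0\|^2\ge\mu/2$ with probability at least $9/10$. In that case $\beta\Pi e_0/\|\Pi e_0\|^2$ has the form $(\beta,x^*)$, with $\|x^*\|\le1$ and $f(x^*)=0$.

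*(ii), (iii) The instance is admissible, and the round limit or the bit limit stops the run.* Markov's inequality bounds each of these.

*(iv) The mass of $\{1,\dots,T'\}$ exceeds $N/20$.* By Lemma 9 and $\theta^2\le2/n$, its expectation is at most $240c_1N+24nT'^2/D\le N/200$.

*(v) Approximate orthogonality fails.* Fix $\iota>0$. Exclude the event that some $|\rho_{ti}-\rho|$ exceeds $\iota$, or that some inner product required to vanish in (a) exceeds $\iota$ in absolute value. Each such inner product is either zero or pairs a fresh $z$ with a unit vector determined before it. Its second moment is therefore at most $2/D$. Markov's inequality and a union bound suffice when $d\ge\mathrm{poly}(n,T',1/\iota)$.

With probability at least $1/2$, none of these events occurs. Fix such an outcome and let $X=(\beta,\hat x)/\|(\beta,\hat x)\|$. Because of the added round, $X$ lies in $\operatorname{span}(q_{ti},z_{ti})_t$ for every $i$. Hence (c) holds with right side $1$, and
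$$\|\mathbf P_iX\|^2=\sum_t\big\langle\sqrt{\rho_{ti}}\,q_{ti}+\sqrt{1-\rho_{ti}}\,z_{ti},X\big\rangle^2.$$

We now make (a) exact. First apply Gram–Schmidt to $e_0$ followed by the $z_{ti}$. Next project each $q_{ti}$ away from the new vectors $z_{sj}$ with $s\ge t$ or $j=i$. Finally, for each $i$, apply Gram–Schmidt to the $q_{ti}$ in increasing order of $t$. The last step preserves the required orthogonality, because the set of excluded vectors shrinks as $t$ grows.

Each vector moves by at most $\mathrm{poly}(n,T')\,\iota$. Choose $1/\iota$ to be a large enough polynomial in $n,T',N$. Then the new vectors satisfy (a) and (c), the mass of $\{1,\dots,T'\}$ is at most $N/8$, and
$$\|\mathbf P_iX\|\ge\sqrt{1-\rho}\,\Big(\sum_tr_{ti}^2\Big)^{1/2}-\frac1{500\sqrt nN}.\tag{20}$$

To verify (b), split $\{1,\dots,T'\}$ greedily into maximal intervals of mass at most $1/4$. A single time has mass zero, so this is possible. Every interval except the last has mass above $1/4$ once the next time is added. Only pairs $s<t$ contribute, so these enlarged intervals count disjoint sets of terms. There are thus at most $1+N/2$ intervals. Adding $\{T'+1\}$ leaves at most $N$.

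Lemma 8 now applies. Since $\sqrt{1-\rho}/(n\theta)\ge1/(2\sqrt n)$, inequality (20) gives
$$\frac1n\sum_i\|\mathbf P_iX\|\ge\frac S{2\sqrt n}-\frac1{500\sqrt nN}\ge\frac S{4\sqrt n}\ge\frac{|\langle e_0,X\rangle|}{92\sqrt{nN}}.$$
Multiplying by $\|(\beta,\hat x)\|$,
$$f(\hat x)\ge\frac\beta{92\sqrt{nN}}\ge\frac1{2100\sqrt nN}>2\varepsilon.$$
With probability at least $1/2$, the instance is therefore admissible, the run is not stopped, and the error exceeds $2\varepsilon$. This contradicts the accuracy guarantee. Hence some admissible instance requires more than $c_1Nd=\Omega(d\kappa/\sqrt n)$ expected bits per worker on average.

**2. Broadcast protocols.** Given a two-worker instance $(f_1,f_2)$, assign each function to $\lfloor n/2\rfloor$ workers. If $n$ is odd, assign the zero function to the remaining worker. The new objective is $(f_1+f_2)/2$ times a factor in $[2/3,1]$.

Two workers can simulate the broadcast protocol on this instance. Each receives every broadcast string once, and each original round takes at most $n$ rounds. They obtain a $\frac32\varepsilon$-solution. Part 1 with two workers gives the bound $\Omega(d\kappa)$, after adjusting $c$ and $d_0$. $\blacksquare$

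### D.2 Proof of Corollary 1

The upper bounds follow from Theorems 1 and 2 and Remark 1. Indeed, $H_1=O(\kappa/\sqrt n)$ for $n\le\kappa^{2/3}$, and $H_2=O(\kappa/\sqrt n)$ for $n\le\kappa$. If $\omega\ge\kappa^3$, then $\kappa^2H_2^2=O(\omega H_2)$.

For the lower bounds, it suffices to consider protocols whose expected number of rounds $T$ is below these upper bounds. Such $T$ is polynomial in $n,\kappa,\omega$, so Theorem 3 applies. Each worker receives at most $Td/\omega$ bits in expectation. Hence $T=\Omega(\omega\kappa/\sqrt n)$, and $T=\Omega(\omega\kappa)$ for broadcast protocols.

The remaining term is the classical parallel oracle bound (Nemirovski, 1994; Woodworth et al., 2018). In dimension $\mathrm{poly}(n,\kappa)$, a randomized method making $n$ first-order queries per round needs $\Omega(\kappa^2)$ rounds to minimize a convex Lipschitz function. We apply it with all $f_i$ equal.

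The final claim follows from the bit bound of Theorem 2 and part 1 of Theorem 3. $\blacksquare$
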